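\documentclass[10pt]{elsarticle}
\usepackage[margin=1.85cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{Hess}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Short Proofs for Vector-wise Joint Diagonalization of Almost Commuting Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

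\begin{abstract}
This work gives short, self-contained proofs for the two principal theorems of Li, Lu and Yu on vector-wise joint diagonalization. The first says that a small symmetric perturbation of a random commuting pair of $n\times n$ matrices with Gaussian orthogonal ensemble (GOE) spectra has, with high probability, $n$ almost orthogonal approximate common eigenvectors. We derive the required eigenvalue gap bound by one Gaussian smoothing of the sign of the Vandermonde determinant. This also enlarges the admissible perturbations from $n^{-3/2-o(1)}$ to $o(n^{-1})$. The second theorem concerns an approximate Newton method on the sphere, at an accumulation point where the approximate Hessian is continuous, positive definite and close to the true one. We obtain its linear and quadratic convergence from a single Euclidean Taylor estimate. The original statement also asserts a vanishing quadratic error constant for commuting matrices. We show that this is false in general, and prove it for smooth approximate Hessians that respect the symmetries of the pair.
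\end{abstract}

\begin{keyword}
Almost commuting matrices \sep Joint diagonalization \sep Eigenvalue gaps \sep Approximate Newton method
\MSC[2020] 15A18 \sep 15A27 \sep 60B20 \sep 65F15
\end{keyword}

\maketitle

\section{Introduction}

Commuting symmetric matrices share an orthonormal basis of eigenvectors, and it is natural to ask how much of this structure remains when the commutator is only small. Lin \cite{Lin} proved that almost commuting Hermitian contractions lie near a commuting pair, uniformly in the dimension. Loring and S\o rensen \cite{LS} treated real symmetric matrices, and Kachkovskiy and Safarov \cite{KS} bounded the distance in the Hermitian case by $C\norm{[A,B]}^{1/2}$. In practice, a nearby commuting pair is computed by Jacobi rotations \cite{CS} or by diagonalizing a random linear combination \cite{HK}.

Li, Lu and Yu \cite{LLY} proposed to compute the approximate common eigenvectors of real symmetric matrices $A,B$ one at a time, as local minimizers of
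\begin{equation}\label{op}
\min_{\Lambda=(\lambda,\mu)\in\R^2,\ v\in\Sp}\ \cL(\Lambda,v):=\norm{Av-\lambda v}^2+\norm{Bv-\mu v}^2\,. \tag{${\rm OP}_1$}
\end{equation}
Their method rests on two theorems. The first, \cite[Theorem 2.13]{LLY}, provides $n$ almost orthogonal local minimizers, with probability $1-o(1)$, when a random commuting pair is perturbed by at most $n^{-3/2-o(1)}/8$. The second, \cite[Theorem 4.1]{LLY}, gives the convergence of an approximate Newton method for \eqref{op}. In this work, we simplify the proofs of both.

Most of the difficulty of the first theorem lies in a lower bound for the smallest eigenvalue gap of the GOE. In \cite{LLY} it is quoted from Nguyen, Tao and Vu \cite{NTV}, who treat general Wigner matrices by inverse Littlewood--Offord theory. Several other routes exist in the Gaussian case. Aizenman et al.\ \cite{APSSS} prove Minami-type estimates through a Fourier analysis of ratios of quadratic forms. Feng, Tian and Wei \cite{FTW} find the limit law of the smallest gap, which has order $n^{-1}$, by Pfaffian identities. Johnston \cite{Joh} uses log-concavity to bound each gap relative to its mean. We need none of these results.

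We now describe the arguments and their origins. Our first contribution is a one-paragraph proof that the smallest gap is at most $t$ with probability at most $2n^2t^2$ (Lemma \ref{lem:gap}). It starts from the classical fact that the Vandermonde determinant is an eigenfunction of the Ornstein--Uhlenbeck semigroup. Heat flow has been used to study eigenfunctions near their nodal sets by Steinerberger \cite{Ste} and by Georgiev and Mukherjee \cite{GM}, and the gradient bound for a smoothed bounded function is the tool behind Ledoux's proof of Buser's inequality \cite{Led}. We have not seen these ideas applied to the GOE gap in this way. To pass from the gap to the minimizers (Theorem \ref{thm:stab}), we minimize over a compact set, as in \cite[Theorem 2.6]{LLY}, but leave $v$ free on the whole sphere. This removes the separate boundary estimates and the tuning of two radii. As in \cite{CLV}, we view $\sqrt{\cL}$ as the norm of a stacked residual. The outcome, Theorem \ref{thm:generic}, contains \cite[Theorem 2.13]{LLY} and allows perturbations of size $o(n^{-1})$.

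Our second contribution is a Euclidean proof of the convergence theorem (Theorem \ref{thm:conv}). Its outline, that unit steps are eventually accepted and then contract, is the standard one \cite{AMS,DM}. We extend the cost homogeneously, as one does for the Rayleigh quotient. One Taylor estimate then replaces the parallel transports, the comparison constants for the retraction and the case analysis of the line search in \cite{LLY}. As in the proof given there, we assume that the approximate Hessian is continuous and that its error bound holds at the accumulation point.

One display in \cite[Theorem 4.1]{LLY} cannot be proved as printed. For commuting matrices it says that the errors $d_k$ satisfy $d_{k+1}/d_k^2\to0$, while the proof there shows that this ratio is bounded. We prove boundedness in general and give an example with limit $1$. We also prove that the limit is $0$ for the three approximate Hessians of \cite{LLY} that act on the tangent space.

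The paper is arranged as follows. Section \ref{sec:min} treats the local minimizers of \eqref{op}, and Section \ref{sec:conv} treats the Newton method. The two sections are independent.

\medskip
\noindent\textbf{Notations.}
\begin{itemize}
\item Throughout, $n\ge2$, and $\norm{\cdot}$ is the Euclidean norm or the operator norm.
\item We write $A=A_*+\Delta A$ and $B=B_*+\Delta B$, where all matrices are real symmetric and $[A_*,B_*]=0$. We set $\epsilon:=\norm{\Delta A}+\norm{\Delta B}$.
\item An \emph{eigenvalue pair} of $(A_*,B_*)$ is a point $(\lambda,\mu)\in\R^2$ such that $A_*u=\lambda u$ and $B_*u=\mu u$ for some $u\ne0$. These vectors $u$ span its \emph{common eigenspace}.
\item For $v$ on the unit sphere $\Sp$, the tangent space is $T_v=v^\perp$, and $P_v=I-vv^T$ projects onto it. The retraction is $R_v(p)=(v+p)/\norm{v+p}$ for $p\in T_v$. The geodesic distance is $d(v,w)=\arccos\ip{v}{w}$.
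\end{itemize}

\section{Analysis of local minimizers of \eqref{op}}\label{sec:min}

We first show that each eigenvalue pair of $(A_*,B_*)$ gives rise to a local minimizer when $\epsilon$ is small compared with the gap. We then estimate the gap of a random pair.

\begin{theorem}\label{thm:stab}
Suppose that distinct eigenvalue pairs of $(A_*,B_*)$ are at distance at least $\delta>0$, and that $\epsilon<\delta/4$. Let $\Lambda_*$ be an eigenvalue pair and $\Pi_*$ the orthogonal projection onto its common eigenspace. Then \eqref{op} has a local minimizer $(\Lambda,v)$ with
\begin{equation}\label{eq:stab}
\norm{\Lambda-\Lambda_*}\le2\epsilon\,,\qquad \norm{v-\Pi_*v}\le4\epsilon/\delta\,.
\end{equation}
\end{theorem}

\begin{proof}
Let $\cL_*$ be the cost for $(A_*,B_*)$. The triangle inequality in $\R^{2n}$ gives $|\sqrt{\cL}-\sqrt{\cL_*}|\le\epsilon$. Let $(\Lambda,v)$ minimize $\cL$ on the compact set $\{\norm{\Lambda-\Lambda_*}\le\delta/2\}\times\Sp$. Comparison with $(\Lambda_*,u)$, for a unit vector $u=\Pi_*u$, gives $\sqrt{\cL(\Lambda,v)}\le\epsilon$. Every other eigenvalue pair is at distance at least $\delta/2\ge\norm{\Lambda-\Lambda_*}$ from $\Lambda$. Summing over the distinct pairs $\Lambda_l$, with projections $\Pi_l$, we find
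\[
4\epsilon^2\ge\cL_*(\Lambda,v)=\sum_l\norm{\Lambda-\Lambda_l}^2\norm{\Pi_lv}^2\ge\max\Big\{\norm{\Lambda-\Lambda_*}^2,\ \frac{\delta^2}{4}\norm{v-\Pi_*v}^2\Big\}\,.
\]
This is \eqref{eq:stab}. Since $2\epsilon<\delta/2$, the point $\Lambda$ is interior to the disc, so $(\Lambda,v)$ is a local minimizer on $\R^2\times\Sp$.
\end{proof}

\begin{remark}
Let $S_*$ be the unit sphere of the common eigenspace. Then
\[
\dist(v,S_*)^2=2-2\norm{\Pi_*v}\le2\norm{v-\Pi_*v}^2\le32\epsilon^2/\delta^2\,.
\]
Thus Theorem \ref{thm:stab} contains \cite[Theorem 2.6]{LLY}, which has $\frac{15}{4}$ and $\frac{128}{3}$ in place of $2$ and $32$, for $0<\epsilon\le\delta/8$.
\end{remark}

We next recall the random model of \cite{LLY}. For $x\in\R^n$, put
\[
V(x):=\prod_{i<j}(x_j-x_i)\,,\qquad \gamma(x):=\min_{i<j}|x_j-x_i|\,.
\]
Let $\varphi$ be the probability density proportional to $V(x)e^{-\norm{x}^2/2}$ on $\{x_1\le\dots\le x_n\}$, which is the law of the GOE eigenvalues. The random commuting pair is
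\begin{equation}\label{eq:model}
A_*=U\diag(x)U^T\,,\qquad B_*=U\diag(y)U^T\,,
\end{equation}
where $x$ and $y$ have density $\varphi$, $U$ is a Haar orthogonal matrix, and the three are independent.

\begin{lemma}\label{lem:gap}
If $x$ has density $\varphi$, then $\Prob(\gamma(x)\le t)\le2n^2t^2$ for every $t>0$.
\end{lemma}

\begin{proof}
We may assume $t<1$. Put $r=\sqrt{1-t^2}$ and $N=\deg V=n(n-1)/2$. Let $X,Z$ be independent standard Gaussian vectors in $\R^n$, and let $Y=rX+tZ$, so that $(X,Y)$ and $(Y,X)$ have the same law. The polynomial $w\mapsto\E V(rw+tZ)$ is antisymmetric, hence divisible by $V$. Its part of top degree is $r^NV(w)$, so it equals $r^NV(w)$. With $\psi(w):=\E\sgn V(rw+tZ)$, it follows that
\begin{equation}\label{eq:dual}
\E[V(X)\psi(X)]=\E[V(X)\sgn V(Y)]=\E[V(Y)\sgn V(X)]=r^N\,\E|V(X)|\,.
\end{equation}
Clearly $|\psi|\le1$. Differentiating the Gaussian kernel in a unit direction $u$ gives
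\[
|\partial_u\psi(w)|=\frac rt\,\big|\E[\ip{u}{Z}\sgn V(rw+tZ)]\big|\le\frac1t\,.
\]
Being antisymmetric, $\psi$ vanishes on the hyperplanes $\{w_i=w_j\}$, the nearest of which is at distance $\gamma(w)/\sqrt2$ from $w$. Hence $|\psi(w)|\le1/\sqrt2<3/4$ whenever $\gamma(w)\le t$. Now $x$ is distributed as the increasing rearrangement of $X$ under the weight $|V(X)|/\E|V(X)|$, and $|\psi|$ is symmetric. Therefore \eqref{eq:dual} yields
\[
1-Nt^2\le r^{2N}\le r^N\le\E|\psi(x)|\le1-\tfrac14\,\Prob(\gamma(x)\le t)\,,
\]
and so $\Prob(\gamma(x)\le t)\le4Nt^2\le2n^2t^2$.
\end{proof}

\begin{remark}
The order $n^2t^2$ is sharp: by \cite[Corollary 1]{FTW}, $\Prob(\gamma(x)\le a/n)\to1-e^{-a^2/8}$ for fixed $a>0$.
\end{remark}

The first principal theorem now follows.

\begin{theorem}\label{thm:generic}
Let $(A_*,B_*)$ be sampled from \eqref{eq:model}, and let $t>0$. With probability at least $1-2n^2t^2$, the following holds for all symmetric $\Delta A,\Delta B$ with $\epsilon\le t/4$. The cost $\cL$ has $n$ distinct local minimizers $(\Lambda_i,v_i)$ on $\R^2\times\Sp$, and
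\[
|\ip{v_i}{v_j}|\le8\epsilon/t\qquad\text{for } i\ne j\,.
\]
In particular, the probability is $1-o(1)$ whenever $t=o(n^{-1})$. The choice $t=n^{-3/2-o(1)}$ gives \cite[Theorem 2.13]{LLY}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:gap}, $\delta:=\gamma(x)>t$ with the stated probability. On this event the $n$ eigenvalue pairs $(x_i,y_i)$ are at least $\delta>4\epsilon$ apart. Theorem \ref{thm:stab} gives a local minimizer $(\Lambda_i,v_i)$ for each pair, and the points $\Lambda_i$ lie in disjoint discs. The projections $\Pi_i$ are mutually orthogonal, so for $i\ne j$,
\[
|\ip{v_i}{v_j}|\le\norm{v_i-\Pi_iv_i}+\norm{\Pi_iv_j}\le\norm{v_i-\Pi_iv_i}+\norm{v_j-\Pi_jv_j}\le8\epsilon/t\,.\qedhere
\]
\end{proof}

\section{Error analysis}\label{sec:conv}

Minimizing $\cL$ over $\Lambda$ gives $\Lambda=(\ip{v}{Av},\ip{v}{Bv})$ and leaves the cost
\[
f(v):=\ip{v}{(A^2+B^2)v}-\ip{v}{Av}^2-\ip{v}{Bv}^2\ge0\,,\qquad v\in\Sp\,.
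\]
Fix $\tau\in(0,1/2)$, $\beta\in(0,1)$ and symmetric positive semidefinite operators $H(v):T_v\to T_v$. Where $H(v)$ is invertible, put $s(v):=-H(v)^{-1}\grad f(v)$. For \eqref{op}, \cite[Algorithm 3]{LLY} without its stopping rule is the iteration
\begin{equation}\label{eq:iter}
v_{k+1}=R_{v_k}(\alpha_ks(v_k))\,,
\end{equation}
where $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ that passes the following test at $v=v_k$:
\begin{equation}\label{eq:armijo}
f(R_v(\alpha s(v)))\le f(v)+\tau\alpha\ip{\grad f(v)}{s(v)}\,.
\end{equation}

\subsection{Convergence of the approximate Newton method}

We measure the error of $H$ by $\kappa(v):=\norm{\hess f(v)-H(v)}$. The hypotheses of \cite{LLY} on the size of this error near a point $v_*$, and on the decomposition of $(A,B)$, are
\begin{equation}\label{eq:hyp}
\kappa(v)\le c\,(\norm{v-v_*}+\epsilon)\quad\text{for $v$ near $v_*$}\,,\qquad \epsilon\le C\norm{[A,B]}^{1/2}\,.
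\end{equation}

Extend $f$ to $\R^n\setminus\{0\}$ by $f(w):=f(w/\norm{w})$. Then $f(R_v(p))=f(v+p)$. Since $\nabla f(v)\perp v$, we also have $\grad f(v)=\nabla f(v)$ and $\hess f(v)=P_v\nabla^2f(v)$ on $T_v$. By homogeneity, the third derivative of $f$ is bounded by some $M$ on $\{\norm{w}\ge1\}$, and this set contains $v+T_v$. Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
\norm{P_v\nabla f(v+p)-\nabla f(v)-H(v)p}\le(\kappa(v)+M\norm{p})\norm{p}\qquad\text{for all } v\in\Sp,\ p\in T_v\,.
\end{equation}

\begin{theorem}\label{thm:conv}
Let $\{v_k\}$ be generated by \eqref{eq:iter}, with every $H(v_k)$ invertible. Let $v_*$ be an accumulation point at which $H$ is continuous and invertible. Put $d_k:=d(v_k,v_*)$ and $\rho_*:=\norm{H(v_*)^{-1}}\kappa(v_*)$.
\begin{enumerate}
\item[(i)] The point $v_*$ is stationary: $\grad f(v_*)=0$.
\item[(ii)] If $\rho_*<1-2\tau$, then $v_k\to v_*$ and $d_{k+1}\le(\rho_*+o(1))\,d_k$.
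\item[(iii)] If $\kappa(v)=O(\norm{v-v_*})$, then $v_k\to v_*$ and $d_{k+1}=O(d_k^2)$.
\end{enumerate}
In particular, \eqref{eq:hyp} gives $\rho_*\le cC\norm{H(v_*)^{-1}}\norm{[A,B]}^{1/2}$. Once this bound is below $1-2\tau$, the sequence converges linearly with rate $O(\norm{[A,B]}^{1/2})$, and it converges quadratically if $[A,B]=0$.
\end{theorem}

\begin{proof}
Where $H(v)$ is invertible, write $s=s(v)$ and
\[
q:=\ip{H(v)s}{s}=-\ip{\nabla f(v)}{s}\,,\qquad \rho:=\norm{H(v)^{-1}}\kappa(v)\,,\qquad K:=\norm{H(v)^{-1}}M\,.
\]
These functions of $v$ are defined near $v_*$ and continuous at $v_*$. Note that $\norm{s}^2\le\norm{H(v)^{-1}}\,q$.

\emph{Step 1.} We bound the stepsizes from below. For $0\le a\le1$, \eqref{eq:taylor} with $p=as$ gives
\[
\frac{d}{da}f(v+as)\le-q+a\,(1+\rho+K\norm{s})\,q\,.
\]
Integrating, we see that $\alpha\in(0,1]$ passes \eqref{eq:armijo} whenever
\begin{equation}\label{eq:pass}
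\alpha\,(1+\rho+K\norm{s})\le2(1-\tau)\,.
\end{equation}
So the line search terminates, and $\alpha_k$ is bounded away from $0$ for $v_k$ near $v_*$. The values $f(v_k)\ge0$ decrease by at least $\tau\alpha_kq(v_k)$, and hence $\alpha_kq(v_k)\to0$. Along a subsequence tending to $v_*$ we obtain $q(v_*)=0$, that is, $s(v_*)=0$. This proves (i). If $\rho_*<1-2\tau$, then \eqref{eq:pass} holds with $\alpha=1$ near $v_*$, and there the iteration is the map $\Phi(v):=R_v(s(v))$.

\emph{Step 2.} We show that $\Phi$ contracts. For $v$ near $v_*$, take $p:=v_*/\ip{v}{v_*}-v\in T_v$, so that $\norm{p}=\tan d(v,v_*)$. The point $v+p$ lies on the ray through $v_*$, hence $\nabla f(v+p)=0$. The left side of \eqref{eq:taylor} is then $\norm{H(v)(s-p)}$. Also, $\sin d(\Phi(v),v_*)$ is the distance from $\Phi(v)$ to the line $\R v_*$, which is at most $\norm{s-p}/\norm{v+s}\le\norm{s-p}$. Therefore
\begin{equation}\label{eq:contract}
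\sin d(\Phi(v),v_*)\le\big(\rho+K\tan d(v,v_*)\big)\tan d(v,v_*)\,.
\end{equation}
As $v\to v_*$ we have $\Phi(v)\to v_*$, so \eqref{eq:contract} gives $d(\Phi(v),v_*)\le(\rho_*+o(1))\,d(v,v_*)$. Under the hypothesis of (ii), the sequence enters a small ball around $v_*$ in which every step is a unit step and reduces the distance to $v_*$ by a fixed factor. This proves (ii). Under the hypothesis of (iii), we have $\rho_*=0$ and $\rho=O(d(v,v_*))$, so (ii) applies and \eqref{eq:contract} gives the quadratic bound.
\end{proof}

\subsection{The quadratic error constant}

It remains to discuss the assertion $d_{k+1}/d_k^2\to0$ of \cite[Theorem 4.1]{LLY} for commuting matrices. The hypotheses \eqref{eq:hyp} do not imply it.

\begin{remark}
Take $A=\diag(1,-1)$, $B=0$ and $v=(\cos\theta,\sin\theta)$, so that $f=\sin^22\theta$. The smooth positive function $H=8+4\sin2\theta$ satisfies \eqref{eq:hyp} with $\epsilon=0$ at every minimizer. Here $s=-2\sin4\theta/(8+4\sin2\theta)$, and a unit step sends $\theta$ to $\theta+\arctan s=\theta^2+O(\theta^3)$. Starting from a small $\theta_0>0$, we get $d_{k+1}/d_k^2\to1$.
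\end{remark}

The assertion does hold when $H$ inherits the symmetries of $(A,B)$. The argument is the familiar symmetry argument for the cubic convergence of Newton's method on the Rayleigh quotient; see \cite{AMS}.

\begin{proposition}\label{prop:cubic}
In the setting of Theorem \ref{thm:conv}, assume \eqref{eq:hyp} and $[A,B]=0$. Suppose that $H$ is smooth near $v_*$, and that $H(Qv)=QH(v)Q^T$ for every orthogonal $Q$ commuting with $A$ and $B$. Then $d_{k+1}=O(d_k^3)$.
\end{proposition}

\begin{proof}
Since $\hess f(v_*)=H(v_*)$ is positive definite, $v_*$ is a strict local minimizer. Choose common orthonormal eigenvectors $u_i$, with eigenvalue pairs $\Lambda_i$, such that $\ip{v_*}{u_i}\ge0$. On the probability simplex, the function
\[
(a_i)\mapsto f\Big(\sum_i\sqrt{a_i}\,u_i\Big)=\sum_ia_i\norm{\Lambda_i}^2-\Big\lVert\sum_ia_i\Lambda_i\Big\rVert^2
\]
is concave, so its strict local minimizers are vertices. Thus $v_*$ is one of the $u_i$, and $Q=2v_*v_*^T-I$ commutes with $A$ and $B$. It follows that $\Phi(Qv)=Q\Phi(v)$. In the chart $p\mapsto R_{v_*}(p)$, the reflection $Q$ acts as $p\mapsto-p$, so $\Phi$ is smooth and odd. By \eqref{eq:contract} it is $O(\norm{p}^2)$, and hence it is $O(\norm{p}^3)$.
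\end{proof}

The approximate Hessians of \cite{LLY} that act on $T_v$ are $\hess f$, $\hess_v\cL$ and $P_v\nabla_v^2\cL\,P_v$, the last two evaluated at $\Lambda=(\ip{v}{Av},\ip{v}{Bv})$. All three are smooth and have the required symmetry, because $\cL(\Lambda,Qv)=\cL(\Lambda,v)$. For them, the limit $0$ is therefore correct whenever the other hypotheses hold.

\section{Conclusion}

For the random model \eqref{eq:model}, the existence of $n$ almost orthogonal local minimizers follows from a minimization over a disc and the Gaussian identity \eqref{eq:dual}, for all perturbations of size $o(n^{-1})$. The convergence of the approximate Newton method for \eqref{op} follows from the estimate \eqref{eq:taylor}. We have not addressed the convergence of the projected iteration for the constrained subproblems, which is left open in \cite{LLY}.

\end{document}
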